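\documentclass[a4paper, 12pt]{article}

\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\var}{\mathsf{V}}

\title{A short proof of Gibbs posterior concentration for the area under the receiver operating characteristic curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The area under the receiver operating characteristic curve (AUC) measures how well a score separates two groups. Wang and Martin introduced a Gibbs posterior for the AUC, and their main theorem says that it concentrates at rate $(m \wedge n)^{-1/2}$, where $m$ and $n$ are the group sizes. Their proof uses the moments of a truncated normal distribution and is written out only for the flat prior. We give a shorter proof that covers every prior allowed by the theorem. It compares the Gibbs weight on two sets and applies Chebyshev's inequality once; no integral is evaluated. The same lines give a finite-sample bound.
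\end{abstract}

\section{Introduction}
\label{S:intro}

A binary classifier is commonly judged by its receiver operating characteristic curve, and that curve is commonly reduced to one number, the area under it, or AUC \citep{hanley1982}. If $U$ and $V$ are independent scores of individuals from the two groups, with joint distribution $\prob$, then the AUC is $\theta^\star = \prob(U > V)$ \citep{bamber1975}. The problem is to infer $\theta^\star$ from $m$ observations of $U$ and $n$ observations of $V$, with nothing assumed about the two score distributions.

For this purpose, \citet{wang2019} proposed a {\em Gibbs posterior}, in which an empirical risk takes the place of the negative log-likelihood \citep[e.g.,][]{bissiri2016, martin2022}. Their Theorem~1 states that this posterior concentrates around $\theta^\star$ at rate $(m \wedge n)^{-1/2}$, for any fixed learning rate and any prior density that is positive and continuous near $\theta^\star$. Our aim is a simpler proof of that theorem.

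The idea is that the posterior never has to be computed. Suppose the empirical risk minimizer is within $r$ of $\theta^\star$. Then points within $r$ of $\theta^\star$ are at most $2r$ from the minimizer, while points more than $4r$ from $\theta^\star$ are at least $3r$ from it. So the far points get exponentially less weight than the near ones. Comparisons of this kind are classical, but they usually cost a logarithmic factor in the rate. Our only new observation is that nothing is lost here, because the exponent grows with the number of {\em pairs}, $mn$, and not with the number of observations.

Section~\ref{S:background} describes the existing proof and the sources of the tools we use. Section~\ref{S:main} defines the posterior, states the theorem with a finite-sample bound, and records an extension to vanishing learning rates. Section~\ref{S:discuss} concludes. The proof of the theorem is in Appendix~\ref{A:proof}, and that of the extension is in Appendix~\ref{A:rate}.

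\section{Background}
\label{S:background}

\subsection{The existing proof and related results}
\label{SS:existing}

The argument in \citet[][Appendix~A]{wang2019} has five steps. First, it passes to the flat prior, on the informal ground that the data eventually dominate. Second, it bounds the posterior tail probability in terms of the posterior mean and variance. Third, it inserts the closed-form mean and variance of a truncated normal distribution. Fourth, it controls the ratios of normal densities and distribution functions in those formulas by sending both standardized truncation points to infinity, which as written requires $0 < \theta^\star < 1$. Fifth, it applies Chebyshev's inequality to the Mann--Whitney statistic, with a quoted variance bound. We keep the fifth step, prove the variance bound, and replace the other four steps by one inequality.

We know of no simpler proof in the later literature, which has aimed at generality. \citet{syring2023} obtain Gibbs posterior rates from moment-generating function bounds on the loss, but their treatment of the AUC, in their Section~5.2, takes Wang and Martin's result as an input. \citet{mildner2026} obtains rates for non-additive losses using sieves, shell decompositions, and Lorentz-space estimates.

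\subsection{Comparison of Gibbs weights}
\label{SS:compare}

Bounding the numerator and denominator of a posterior probability separately is standard, and goes back at least to \citet{schwartz1965}. We use the crudest form of this device: take the largest weight on the set to be excluded, and divide by the smallest weight on a good set times the prior mass of that good set. This is also how \citet{mcsherry2007} prove the accuracy of their exponential mechanism. A general elementary concentration bound for Gibbs measures, with a similar aim, is given by \citet{ramsay2025}. Our variance bound comes from the usual count of overlapping terms in a $U$-statistic \citep{hoeffding1948}. We claim no novelty for these tools, and the proofs below do not rely on any cited result.

\section{Concentration of the Gibbs posterior for the AUC}
\label{S:main}

\subsection{Definition}

Let $U_1,\ldots,U_m$ be copies of $U$ and $V_1,\ldots,V_n$ copies of $V$, all mutually independent. The statistic of \citet{mann1947} is
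\[ \hat\theta_{m,n} = \frac{1}{mn} \sum_{i=1}^m \sum_{j=1}^n 1(U_i > V_j). \]
The empirical risk of \citet{wang2019} is the average of $\{\theta - 1(U_i > V_j)\}^2$ over all $mn$ pairs, which equals $(\theta - \hat\theta_{m,n})^2$ plus a term free of $\theta$. Hence, given a prior distribution $\Pi$ on $[0,1]$ with density $\pi$, and a learning rate $\omega > 0$, their Gibbs posterior is
\begin{equation}
\label{eq:gibbs}
\Pi_{m,n}(A) = \frac{\int_A e^{-\omega mn (\theta - \hat\theta_{m,n})^2} \, \Pi(d\theta)}{\int_{[0,1]} e^{-\omega mn (\theta - \hat\theta_{m,n})^2} \, \Pi(d\theta)}, \quad A \subseteq [0,1].
\end{equation}

\subsection{Concentration rate}
\label{SS:rate}

Replacing $(U,V)$ by $(-V,-U)$ exchanges the two sample sizes and changes neither $\theta^\star$ nor the posterior, so we may take $n = m \wedge n$. In all limits, $n \to \infty$ and $m = m_n \geq n$ is arbitrary. Conclusion \eqref{eq:limit} below is Theorem~1 of \citet{wang2019}, under the same hypotheses, and \eqref{eq:finite} is the finite-sample form that our proof delivers.

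\begin{thm}
\label{thm:rate}
Fix $\omega > 0$, and suppose that $\pi$ is positive and continuous on a non-degenerate interval that contains $\theta^\star$, possibly as an endpoint. Then, whatever the distributions of $U$ and $V$, and for every sequence $K_n \to \infty$,
\begin{equation}
\label{eq:limit}
\Pi_{m,n}(\{\theta: |\theta - \theta^\star| > K_n n^{-1/2}\}) \to 0 \quad \text{in $\prob$-probability}.
\end{equation}
More precisely, there is a constant $c > 0$, depending only on $\pi$ and $\theta^\star$, such that for any $m \geq n \geq 1$ and $K \geq 4$, with $\prob$-probability at least $1 - 8K^{-2}$,
\begin{equation}
\label{eq:finite}
\Pi_{m,n}(\{\theta: |\theta - \theta^\star| > K n^{-1/2}\}) \leq c^{-1} n^{1/2} e^{-5\omega m}.
\end{equation}
\end{thm}

\begin{proof}
The complete argument is in Appendix~\ref{A:proof}.
\end{proof}

Three features of the argument are worth pointing out.

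\begin{itemize}
\item The factor $n^{1/2}$ in \eqref{eq:finite} is the price of not evaluating the normalizing constant. If the exponent in \eqref{eq:gibbs} had the customary multiplier $\omega n$, then the same steps would give $c^{-1} n^{1/2} e^{-5\omega K^2/16}$, which is small only when $K$ is at least of order $(\log n)^{1/2}$. The multiplier $\omega mn$ is what lets $K_n$ diverge arbitrarily slowly.

\item If $\inf_{[0,1]} \pi > 0$, then $c$ can be taken equal to this infimum; for the flat prior, $c=1$. The bound is then free of $\theta^\star$, so \eqref{eq:limit} holds uniformly over all score distributions, including those with ties or with $\theta^\star \in \{0,1\}$.

\item The prior need not have a density. If $\Pi(\{\theta: |\theta - \theta^\star| \leq n^{-1/2}\}) \geq e^{-Cm}$ for some constant $C$, then the middle term of \eqref{eq:compare} below is at most $\exp\{-(5\omega K^2/16 - C)m\}$, and \eqref{eq:limit} follows as before.
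\end{itemize}

\subsection{Vanishing learning rates}
\label{SS:vanishing}

Beyond their theorem, \citet{wang2019} remark that the rate persists for a sequence $\omega_n$ with $m\omega_n \to \infty$, and \citet{syring2023} build on their result to handle a rescaled data-driven learning rate. A small refinement of the comparison recovers that remark and also reaches learning rates of exact order $m^{-1}$. This refinement plays no part in the proof of Theorem~\ref{thm:rate}.

\begin{prop}
\label{prop:rate}
Let $\pi$ be as in Theorem~\ref{thm:rate} and also bounded on a neighborhood of $\theta^\star$ in $[0,1]$. Then \eqref{eq:limit} holds for any positive, possibly data-dependent, learning rates $\omega_n$ such that $(m\omega_n)^{-1} = O_p(1)$.
\end{prop}

\begin{proof}
The details are in Appendix~\ref{A:rate}.
\end{proof}

The boundedness condition is automatic when the interval in Theorem~\ref{thm:rate} is a neighborhood of $\theta^\star$ in $[0,1]$. The condition on $\omega_n$ is met by the variance-matching choice $\omega_n = (2mn \hat v)^{-1}$ whenever $\hat v$, an estimate of the variance of $\hat\theta_{m,n}$, is positive and $O_p(n^{-1})$.

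\section{Conclusion}
\label{S:discuss}

With a fixed learning rate, the Gibbs weight decays on a much finer scale than the sampling error of the Mann--Whitney statistic. A crude comparison of weights is therefore enough to transfer the rate of the statistic to the posterior, and the truncated normal form is not needed. The data enter only through a mean square error bound of order $n^{-1}$, so the proof applies to any posterior of the form \eqref{eq:gibbs} whose center satisfies such a bound.

\appendix

\section{Proof of Theorem~\ref{thm:rate}}
\label{A:proof}

Put $r = \frac14 K n^{-1/2} \geq n^{-1/2}$, and define the subsets of $[0,1]$
\[ A = \{\theta: |\theta - \theta^\star| > 4r\} \quad \text{and} \quad B = \{\theta: |\theta - \theta^\star| \leq r\}. \]
By hypothesis, $\pi \geq p > 0$ on some interval of length $\delta \in (0,1]$ that contains $\theta^\star$. A subinterval of length $\delta n^{-1/2}$ containing $\theta^\star$ lies in $B$, so $\Pi(B) \geq c n^{-1/2}$ with $c = p\delta$.

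Each of the $mn$ indicators $1(U_i > V_j)$ has mean $\theta^\star$ and is independent of every indicator with a different $i$ and a different $j$. So each has non-zero covariance with at most $m + n \leq 2m$ of them, itself included, and no covariance exceeds $1/4$. Thus $\hat\theta_{m,n}$ has mean $\theta^\star$ and variance $\var(\hat\theta_{m,n}) \leq 2m/(4mn) = 1/(2n)$. By Chebyshev's inequality, the event
\[ E = \{|\hat\theta_{m,n} - \theta^\star| \leq r\} \]
has probability at least $1 - (2nr^2)^{-1} = 1 - 8K^{-2}$.

On $E$, we have $|\theta - \hat\theta_{m,n}| \geq 3r$ for $\theta \in A$ and $|\theta - \hat\theta_{m,n}| \leq 2r$ for $\theta \in B$. Restricting the denominator of \eqref{eq:gibbs} to $B$, and using $\Pi(A) \leq 1$ and $nr^2 \geq 1$, gives
\begin{equation}
\label{eq:compare}
\Pi_{m,n}(A) \leq \frac{e^{-9\omega mn r^2}}{e^{-4\omega mn r^2} \, \Pi(B)} \leq c^{-1} n^{1/2} e^{-5\omega m}.
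\end{equation}
This is \eqref{eq:finite}. The right-hand side tends to $0$ because $m \geq n$, and $\prob(E) \to 1$ when $K = K_n \to \infty$, so \eqref{eq:limit} follows. \qed

\section{Proof of Proposition~\ref{prop:rate}}
\label{A:rate}

Keep the notation of Appendix~\ref{A:proof}, with $n$ large enough that $K = K_n \geq 4$. Choose $M, \eta > 0$ such that $\pi(\theta) \leq M$ whenever $|\theta - \theta^\star| \leq \eta$. On $E$, a point $\theta \in A$ at distance $d > 4r$ from $\theta^\star$ satisfies
\[ (\theta - \hat\theta_{m,n})^2 - 4r^2 \geq (3d/4)^2 - (d/2)^2 \geq d^2/4. \]
Bound the denominator of \eqref{eq:gibbs} as in \eqref{eq:compare}, and use $e^{-x} \leq x^{-1}$ for $x > 0$. Then, on $E$ and for all $\omega > 0$ simultaneously,
\[ \Pi_{m,n}(A) \leq \frac{4}{\omega mn \, \Pi(B)} \int_A \frac{\pi(\theta)}{(\theta - \theta^\star)^2} \, d\theta \leq \frac{4}{c \, m\omega} \Bigl( \frac{2M}{K_n} + \frac{1}{\eta^2 n^{1/2}} \Bigr). \]
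The second inequality holds because $\Pi(B) \geq cn^{-1/2}$, the part of the integral with $|\theta - \theta^\star| \leq \eta$ is at most $2M \int_{4r}^\infty x^{-2} \, dx = 2M n^{1/2}/K_n$, and the rest is at most $\eta^{-2}$. At $\omega = \omega_n$ the right-hand side tends to $0$ in probability, and $\prob(E) \to 1$. \qed

\end{document}
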